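# How fast must covariances decay for strongly consistent prediction of Gaussian processes?

Claude

*Autonomous unpublished manuscript*

We ask which conditions on the covariances alone allow the best predictor of a stationary Gaussian process to be learned almost surely. For covariances of order $\exp\{-(\ln j)^a\}$, the critical exponent is $a=2$. Below it every predictor fails, so no polynomial rate suffices. Above it a single predictor succeeds, even if the spectral density vanishes on intervals.

## 1 The problem

Let $\{Y_n\}$ be a zero mean, stationary Gaussian process with covariances $r(j)$, and put $\hat Y_n=\mathbf E\{Y_n\mid Y_1^{n-1}\}$. A predictor $g=\{g_n\}$ is *strongly consistent* on a class of processes if
$$g_n(Y_1^{n-1})-\hat Y_n\to0\quad\text{a.s.}$$
for every member of the class. Györfi and Sancetta [9] asked whether this is possible for all ergodic Gaussian processes, and whether conditions on $r$ alone can guarantee it.

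Bailey [2] and Ryabko [13] showed that it is impossible for ergodic binary processes. In the Gaussian case, Györfi and Lugosi [8] and Biau et al. [3] obtained consistency in the Cesàro sense. Bounds on mean errors in related settings appear in [5, 10]. Schäfer [14] proved strong consistency for summable moving average coefficients and a spectral density bounded away from zero.

Under polynomial decay of $r$, Proposition 4 of [9] controls the estimation error of regularized least squares. The approximation error is controlled there only under further hypotheses on the prediction coefficients or the partial autocorrelations. The following result needs no such hypothesis.

**Theorem.**

*(a) Let $0\le\varphi(j)=o(\ln^2j)$. For every predictor there is a purely nondeterministic stationary Gaussian process with $r(j)=O(e^{-\varphi(j)})$ and*
$$\limsup_n|g_n(Y_1^{n-1})-\hat Y_n|=\infty\quad\text{a.s.}$$

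*(b) There is a predictor such that, for every zero mean, stationary Gaussian process with*
$$r(j)=O\big(\exp\{-(\ln j)^2(\ln\ln j)^4\}\big),\tag{1}$$
*we have*
$$g_n(Y_1^{n-1})-\hat Y_n=O\big((\ln\ln n)^{-1/2}\big)\quad\text{a.s.}$$

Thus the decay required of $-\ln|r(j)|$ is determined up to a power of $\ln\ln j$. Part (a) also answers the first question of [9] negatively, even for infinitely differentiable spectral densities.

Section 2 collects tools, and Section 3 proves (a). Section 4 shows how to test filters that are almost as long as the sample. Section 5 uses this to prove (b).

## 2 Prediction and polynomials

We identify $\theta$ with $z=e^{i\theta}$. Integrals and the measure $|E|$ refer to normalized Lebesgue measure on the circle, and $|\theta-\theta'|$ is arc distance. The letters $C,c$ denote positive constants that may change. For a spectral density $f$, write
$$r(j)=\int z^jf,\qquad\|S\|_f^2=\int|S|^2f,\qquad G(f)=\exp\int\ln f.$$

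A *filter* is a real polynomial $A=\sum a_jz^j$ with $a_0=1$, and $(AY)_n=\sum a_jY_{n-j}$. Let $\sigma_k^2(f)$ be the minimum of $\|A\|_f^2$ over filters of degree at most $k$. If $A^*$ attains it, then $\|A-A^*\|_f^2=\|A\|_f^2-\sigma_k^2(f)$ for all such $A$.

Jensen's inequality gives $\int|A|^2w\ge G(w)$ for $w\ge0$. By the Fejér–Riesz theorem [7], a nonnegative trigonometric polynomial $p\not\equiv0$ of degree at most $k$ equals $|P|^2$, where $\deg P\le k$, $P$ has no zero in the open disc, and $|P(0)|^2=G(p)$. Hence
$$\sigma_k^2(f)=\min_p\frac{\int pf}{G(p)}.\tag{2}$$

Let $Z$ be a centered Gaussian linear functional on an $N$-dimensional space, with $\|S\|^2=\mathbf E|Z(S)|^2$. Expansion in an orthonormal basis gives
$$\mathbf P\{|Z(S)|\le t\|S\|\text{ for all }S\}\ge1-N/t^2.\tag{3}$$

We use the following classical inequalities [4]. For an algebraic polynomial $Q$ of degree at most $N$ on an interval $I$:

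- $\sup|Q'|\le2N^2\sup|Q|/\mathrm{length}(I)$ (Markov).
- $\sup|Q|$ is at most $CN^2$ times the mean of $|Q|$ (Nikolskii).
- $\sup_I|Q|\le(4/\mu)^N\sup_B|Q|$ if $B\subset I$ has relative measure $\mu$ (Remez).

By the substitution $t=\tan(\theta/2)$, the first two hold, up to constants, for trigonometric polynomials of degree $N$ on arcs of length at most $1/N$. Such polynomials also satisfy $\sup|Q|\le e^{CN|B|}\sup_{B^c}|Q|$ for $|B|\le1/4$ (trigonometric Remez inequality).

**Lemma 1.** *Let $K\ge2$ be a power of two. There is a real polynomial $\Psi$ of degree at most $K\log_2K$ with $\Psi(1)=1$ and*
$$|\Psi(e^{i\theta})|\le\min\{1,2e^{-K|\theta|/20}\}.$$
*For any set $F$ and $t>0$ there is a trigonometric polynomial $0\le\chi\le1$ with the same degree bound, even if $F$ is symmetric, which is within $4K^2e^{-Kt/10}$ of $0$ on $F$ and of $1$ at distance at least $2t$ from $F$.*

*Proof.* Take
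$$\Psi=\prod_{m=2,4,8,\dots,K}\Big(\frac{1+z+\dots+z^{m-1}}m\Big)^{K/m}.$$
If $K|\theta|\ge4\pi$, the factor with $2\pi\le m|\theta|<4\pi$ is at most $2^{-K|\theta|/(4\pi)}$ in modulus. Otherwise $|\Psi|\le1$ suffices. For $\chi$, convolve the indicator of $\{\mathrm{dist}(\cdot,F)>t\}$ with $|\Psi|^2/\int|\Psi|^2$, and note that $\int|\Psi|^2\ge K^{-2}$. □

**Lemma 2.** *If $v$ is a positive, even trigonometric polynomial of degree at most $D$, and $2\le D\le k$, then*
$$\ln\sigma_k^2(v)\le\int\ln v+CD^2(\ln k)/k.$$

*Proof.* By scaling, let $v=|\prod_{j\le D}(1-a_jz)|^2$ with $|a_j|\le1$. The covariance matrix of $k$ consecutive values of this moving average is $UU^*+VV^*$. Here $U$ is triangular with unit diagonal, $V$ has $D$ columns, $\|U^{-1}\|\le k^D$ and $\|V\|\le2^D$. Its determinant is therefore at most $(1+(2k)^{2D})^D$. It also equals $\sigma_0^2\cdots\sigma_{k-1}^2\ge\sigma_k^{2k}$. □

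## 3 Slow decay: a negative finding

We hide many narrow peaks in a small frequency band. A filter that knows their positions can remove them, but the data do not reveal the positions in time. As in [2, 13], the process is built in successive rounds.

**Proposition 1.** *Part (a) of the Theorem holds.*

*Proof.* **Step 1: the construction.** Fix an even function $v:\mathbb R\to[0,1]$ that equals $1$ for $1/2\le|x|\le1$, vanishes unless $0.45<|x|<1.1$, and has Fourier transform $O(e^{-c\sqrt{|t|}})$. A Gevrey bump has these properties. Let $v_i$ be the periodization of $v(2^i\theta/\pi)$. Start from the density
$$\sum_{i\ge0}w_iv_i,\qquad w_i=\exp(-2^{i/2}).$$
Its Fourier coefficients are $O(e^{-cj^{1/4}})$, because $2^{i/2}+\sqrt{j2^{-i}}\ge2j^{1/4}$. The same bound holds if any of the weights are decreased.

In round $k$, choose a large index $i$, beyond those used before, and put
$$\delta=\pi2^{-i},\quad L=\lceil e^{\alpha/\sqrt\delta}\rceil,\quad m=\lfloor L^{2/5}\rfloor,\quad a=e^{-2^{-k}/\delta},\quad\rho=L^{-b},\quad\beta=a\rho^3.$$
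Here $b$ is a large absolute constant, and $\alpha$ will depend on $k$. Limits refer to $i\to\infty$. Exponents in factors $L^C$ do not depend on $b$ or $\alpha$.

Let $h$ be the current density with $w_i$ decreased to $\beta$. Since $\delta\ln(1/\beta)\le2^{1-k}$, the number $\sigma^2=G(h)$ is bounded away from zero uniformly over all rounds. Put
$$J^-=[.7\delta,.75\delta],\qquad J=[.65\delta,.8\delta],\qquad J^+=[.55\delta,.9\delta].$$
Then $h=\beta$ on $J^+$, and $h\ge e^{-CL^{1/3}}$ for $|\theta|\ge L^{-2/3}$. By the inequalities of Section 2, trigonometric polynomials of degree at most $2L$ satisfy
$$\sup_{J^+}(|S|+|S'|+|S''|)\le L^C\beta^{-1/2}\|S\|_h,\qquad\sup|S|\le e^{CL^{1/3}}\|S\|_h.\tag{4}$$
Lemma 1 gives cutoffs of degree at most $m$, with errors at most $\exp(-L^{0.39})$. Let $\chi$ be an even one, near $1$ on $\pm J$ and near $0$ off $\pm J^+$. Let $\chi^-$ be near $1$ on $J^-$ and near $0$ off $J$.

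Put $\theta_l=2\pi l/L$ and $\lambda_l=\theta_l+\rho t_l/L$, with independent standard normal $t_l$. Unless stated otherwise, $l$ ranges over $\theta_l\in J$. Define
$$Y=W+V,\qquad V_n=\sqrt{a/L}\sum_l\mathrm{Re}\big(\xi_l(n)e^{in\lambda_l}\big).$$
The Gaussian process $W$ has density $h$. The real and imaginary parts of the $\xi_l$ are stationary Gaussian processes with variance one and density proportional to $v(2\theta/\rho^2)$. All these ingredients are independent. Given $t=(t_l)$, the process $Y$ is stationary Gaussian, and $\hat Y_n$ is understood given $t$.

Let $\mathcal N=\{L+2m+1,\dots,L+3m\}$. We shall prove that
$$\mathbf P\Big\{\max_{n\in\mathcal N}|g_n(Y_1^{n-1})-\hat Y_n|>k\Big\}\to1.\tag{5}$$
Note that $\max|t_l|\le L$ with probability tending to one.

**Step 2: the innovations hardly depend on $t$.** Given complex numbers $c_l$, there is a real polynomial $B$ of degree at most $L+2m$, without constant term, such that
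$$B(\theta_l)=c_l,\qquad\|B\|_h\le L^C\sqrt\beta\max|c_l|.\tag{6}$$
Indeed, multiply $z^{m+1}\chi$ by a polynomial of degree less than $L$ that interpolates suitable conjugate symmetric values at the $L$-th roots of unity.

For $n\in\mathcal N$, let $A_n$ minimize $\|A\|_h$ among filters of degree less than $n$ that vanish at all $\theta_l\in J$. Applying (6) with $c_l=1$ shows that $\|A_n\|_h\le C$.

Let $\nu$ be a symmetric measure whose positive half is a sum of masses between $a\rho^2/(2L)$ and $a/(2L)$, one for each $l$. Suppose the $l$-th mass lies within $\rho^2$ of a point $x_l$, where $|x_l-\theta_l|\le\rho$. Add to $W$ an independent Gaussian process with spectrum $\nu$. We claim that the innovation $e_n$ of the sum, relative to times $1,\dots,n-1$, satisfies
$$\mathbf E\{e_n-(A_nW)_n\}^2\le L^C\sqrt\rho.\tag{7}$$

By (4), $|A_n(x_l)|\le L^C\rho/\sqrt\beta$. Take $c_l=A_n(x_l)$ in (6) and put $\tilde A=A_n-B$. Then $\|\tilde A-A_n\|_h\le L^C\rho$. Applying (4) to $A_n$ and $B$ gives $|\tilde A|\le L^C\rho^2/\sqrt\beta$ on the support of $\nu$. Hence $\|\tilde A\|_\nu^2\le L^C\rho$.

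Conversely, the optimal filter $A^*$ for $h+\nu$ has bounded norm. So $|A^*|\le L^C\sqrt{\rho/\beta}$ at some point of the $l$-th mass, and by (4) the same bound holds at $\theta_l$. Correcting these values by (6) gives $\|A_n\|_h\le\|A^*\|_{h+\nu}+L^C\sqrt\rho$. Thus
$$\|\tilde A-A^*\|_{h+\nu}^2=\|\tilde A\|_{h+\nu}^2-\|A^*\|_{h+\nu}^2\le L^C\sqrt\rho,$$
and (7) follows.

**Step 3: linearization.** Write $\xi_l(0)=\sqrt{1-\rho^2}\,\xi_l'+\rho\xi_l''$, where $\xi_l',\xi_l''$ are independent and distributed as $\xi_l(0)$. Put $Y^\circ=W+V^\circ$, where
$$V_n^\circ=\sqrt{a/L}\sum_l\mathrm{Re}\Big[\big(\xi_l'+\rho\xi_l''+i\rho t_l\xi_l'n/L\big)e^{in\theta_l}\Big].$$
Let $\hat Y_n^\circ$ be the conditional mean of $Y_n^\circ$ given its past, $t$ and $\xi'$. Then $e_n^\circ=Y_n^\circ-\hat Y_n^\circ$ is the innovation of the stationary process formed by $W$ and the terms containing $\xi''$. In particular, (7) applies to it.

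Let $\Delta$ be the supremum of $|\sum_{j\le L+3m}s_j(V_j-V_j^\circ)|$ over real $s$ with $\|\sum s_jz^j\|_h\le1$. Use Taylor's formula and (4), and sum over an orthonormal basis. On $\max|t_l|\le L$ this gives
$$\mathbf E\{\Delta^2\mid t\}\le L^Ca\rho^4/\beta=L^C\rho.$$
Given all variables other than $W$, the laws of $W$ and $\tilde W=W+V-V^\circ$ on these times are at total variation distance at most $\Delta$. Consider the functional
$$\max_{n\in\mathcal N}\big|(W+V^\circ)_n-(A_nW)_n-g_n\big((W+V^\circ)_1^{n-1}\big)\big|.$$
By (7), it differs from $\max_{\mathcal N}|\hat Y_n^\circ-g_n((Y^\circ)_1^{n-1})|$ by $o_P(1)$. With $\tilde W$ in place of $W$, it differs from the maximum in (5) by $o_P(1)$. So it suffices to prove (5) for $Y^\circ$, with $k+1$ in place of $k$.

**Step 4: the variance when $t$ is known.** We show that
$$\mathbf{Var}(e_n^\circ)\le\sigma^2(1+C\delta).\tag{8}$$
There is an even trigonometric polynomial of degree at most $L^{1/10}$ between $h$ and $h+\tau$, where $\tau=\exp(-cL^{1/40})$. Splitting the integral at $|\theta|=L^{-1/30}$ gives $\int\ln(1+\tau/h)\le L^{-c}$. By Lemma 2, some filter $A$ of degree at most $m$ has $\|A\|_h^2\le\sigma^2+L^{-c}$.

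Let $O$ be the outer function with $|O|^2=h$ and $O(0)=\sigma$. Then $\int|AO-\sigma|^2\le L^{-c}$, so
$$\|A(1-z^L\chi)\|_h\le\sigma\Big(1+\int\chi^2\Big)^{1/2}+2L^{-c/2}.$$
By (4), the filter $A(1-z^L\chi)$ is at most $\exp(-L^{0.38})$ in modulus at the $\theta_l$. Since $\int\chi^2\le\delta\asymp\ln^{-2}L$, this proves (8).

**Step 5: the variance when $t$ is unknown.** For $S(\theta)=\sum_{j=1}^ns_je^{ij\theta}$ with real coefficients,
$$\mathbf{Var}\Big(\sum s_jY_j^\circ\,\Big|\,\xi'\Big)=\|S\|_h^2+a\rho^2Q(S),$$
$$Q(S)=\frac1L\sum_l\Big(|S(\theta_l)|^2+\big[\mathrm{Re}(\xi_l'S'(\theta_l)/L)\big]^2\Big).$$
Extend the i.i.d. sequence $\xi'$ to all $L$ roots of unity, and let $\bar Q$ be the corresponding full sum. With probability tending to one, $\max|\xi_l'|\le L$ and
$$\frac1L\sum_{l=1}^L\big[\mathrm{Re}(i\xi_l'S_1(\theta_l))\big]^2\ge\frac12\int|S_1|^2\tag{9}$$
for all $S_1$ with frequencies in $[-m,4m]$. Indeed, the left side has mean $\int|S_1|^2$, and its matrix has $O(m^2)=o(L)$ entries, each of variance $O(1/L)$. From now on condition on such a $\xi'$.

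Write $\chi^-S=S_0+(z^L-1)S_1$, with frequencies in $[-m,L-m)$ and $[-m,4m]$, respectively. The first terms of $\bar Q(\chi^-S)$ sum to $\int|S_0|^2$. At the roots of unity, $(\chi^-S)'/L=S_0'/L+iS_1$. Therefore (9) gives $\int|\chi^-S|^2\le L^C\bar Q(\chi^-S)$.

Off $J$, both $\chi^-$ and, by Markov's inequality, its derivative are at most $L^C\exp(-L^{0.39})$. With (4) we obtain
$$\int_{J^-}|S|^2\le L^CQ(S)+L^{-1}\|S\|_h^2.$$
Take $s_n=1$ and apply Jensen's inequality. As $a\rho^2/\beta=L^b$, for large $b$,
$$\mathbf{Var}\big(Y_n^\circ\mid(Y^\circ)_1^{n-1}\big)\ge(1-L^{-1})\,G\big(h+L^{-C}a\rho^21_{J^-}\big)\ge\sigma^2(1+c\delta\ln L).\tag{10}$$

**Step 6: many trials.** Split $\mathcal N$ into $I=\lfloor L^{1/10}\rfloor$ blocks of length at least $L^{1/4}$. We choose $n_j$ in block $j$ recursively, and put $M_j=\hat Y_{n_j}^\circ+\zeta_j/L$ with independent standard normal $\zeta_j$.

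Given the earlier observations, the mutual information between $M_1^{j-1}$ and the observations in block $j$ is at most $CI\ln L$. By the chain rule it equals
$$\frac12\sum_{n\in\text{block }j}\ln\frac{\mathbf{Var}(Y_n^\circ\mid(Y^\circ)_1^{n-1})}{\mathbf{Var}(Y_n^\circ\mid(Y^\circ)_1^{n-1},M_1^{j-1})}.$$
These terms are deterministic, since all variables are jointly Gaussian given $\xi'$. Choose $n=n_j$ whose term is at most $L^{-1/10}$.

The innovation $e_n^\circ$ is independent of $(\hat Y_n^\circ,(Y^\circ)_1^{n-1},M_1^{j-1})$. Hence (8) and (10) give
$$\mathbf{Var}\big(M_j\mid(Y^\circ)_1^{n-1},M_1^{j-1}\big)\ge c\delta\ln L\ge c\alpha^2/\ln L.$$
If $\alpha$ is a large multiple of $k$, the conditional probability of $|M_j-g_{n_j}|>k+2$ is therefore at least $L^{-1/20}$. The conditioning determines the outcomes of all earlier trials. So the probability that no trial succeeds is at most $(1-L^{-1/20})^I\to0$. Since $\max|\zeta_j|/L\to0$ in probability, (5) follows.

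**Step 7: conclusion.** The covariances of $V$ are at most $Ca\,e^{-c\rho\sqrt j}$ in modulus. For $j\le\rho^{-4}$ we have $\varphi(j)=o(\ln^2L)$ uniformly, whereas $\ln(1/a)\asymp\ln^2L$. For larger $j$ we have $\rho\sqrt j\ge j^{1/4}$. So for large $i$ these covariances are at most $2^{-k}e^{-\varphi(j)}$.

By (5), we can fix $t$ with $\max|t_l|\le L$ for which the event in (5) has probability greater than $1-2^{-k}$. This completes round $k$.

The later rounds can change the density arbitrarily little in $L_1$. Nonsingular finite dimensional Gaussian laws and their regression coefficients are continuous in the covariances. We can therefore keep this probability at least $1-2^{1-k}$ in the limit. The limiting density has the required covariance decay and an integrable logarithm. The Borel–Cantelli lemma completes the proof. □

## 4 Testing long filters

For $R=c\prod_i\frac{z-a_i}2$ with $|a_i|=1$, let $\mathcal D_m(R)$ consist of the polynomials obtained by omitting at most $m$ of the factors $(z-a_i)/2$.

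The next lemma bounds the norm of every such $R$ from a single Gaussian observation. It uses the maximal volume principle of Goreinov and Tyrtyshnikov [6], and the known link between Cauchy matrices and rational interpolation (cf. [12]).

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $T$ be a large integer, $2\le d\le T$, and $J=\lceil C_0\ln d\rceil$. Let $Z$ be a centered Gaussian complex linear functional on polynomials of degree at most $d$. Suppose that for some $w\ge0$ and all such $S$,*
$$\|S\|^2:=\mathbf E|Z(S)|^2=\int|S|^2w^2,\qquad\sup w|S|\le T\|S\|.$$
*Then, with probability at least $1-1/T$, every $R$ of degree at most $d$ with all zeros on the circle satisfies*
$$\|R\|\le T^J\max_{S\in\mathcal D_J(R)}|Z(S)|.$$

*Proof.* We may assume $\int w>0$. Write $x\lesssim y$ for $x\le T^Cy$ with an absolute $C$, independent of the constant $b$ introduced below. Outside probability $T^{-2}$ we have $|Z(S)|\lesssim\|S\|$ for all $S$, by (3), and $\|1\|\lesssim|Z(1)|$. This handles constant $R$.

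**Step 1: passing to grids.** If $S(a)=0$, the points within $T^{-2}$ of $a$ carry at most half of $\|S/(z-a)\|^2$. Hence
$$\|S/(z-a)\|\le T^3\|S\|,\qquad\|S'\|\le T^4\|S\|.\tag{11}$$
Let $H=T^{10}$, and let $\Theta$ be the set of $H$-th roots of unity. For $y\in\Theta$, let $\tilde w(y)$ be the supremum of $w$ on the arc of length $2\pi/H$ centered at $y$. Put $\|S\|_*=\max_\Theta\tilde w|S|$. Taylor's formula and (11) give $\|S\|/2\le\|S\|_*\le2T\|S\|$.

We shall show that, outside a further probability $T^{-2}$,
$$\|R\|\le T^{C\ln d}\max_{a:R(a)=0}|Z(R/(z-a))|\tag{12}$$
for all nonconstant $R$ of degree at most $d$ with simple zeros in $(1+1/H)\Theta$.

This suffices. Given $R$ as in the lemma, move its zeros $a_i$ to distinct points $\bar a_i$ of that grid, with $|a_i-\bar a_i|\le T^{-8}$. Call the result $\bar R$, and expand in the differences $a_i-\bar a_i$. By (11), $\|\bar R-R\|\le\|R\|/2$, and the terms of order $j$ in $\bar R/(z-\bar a_l)$ have total norm at most $T^{3-4j}\|R\|$. Thus
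$$|Z(\bar R/(z-\bar a_l))|\lesssim\max_{S\in\mathcal D_J(R)}|Z(S)|+T^{-4J}\|R\|.$$
For large $C_0$, (12) for $\bar R$ gives the lemma.

**Step 2: a maximal minor.** Take $R$ as in (12) with $\|R\|_*=1$, and put $x=\tilde wR$. Consider the matrix with entries $x(y)/(y-a)$, where $y\in\Theta$ and $R(a)=0$. Let $\Delta_j$ be the largest modulus of a minor of order $j$, with $\Delta_j=0$ for $j>\deg R$.

Fix a large constant $b$. Let $r$ be the first index with $\Delta_{r+1}/\Delta_r\le T^{-b}\Delta_r^{1/r}$, and put $v=\Delta_r^{1/r}$. For $j<r$ we have $\Delta_{j+1}^{1/(j+1)}>T^{-b/(j+1)}\Delta_j^{1/j}$. Together with $\Delta_1\ge1/3$ and Hadamard's inequality, this gives
$$\tfrac13T^{-b\ln d}\le v\lesssim1.\tag{13}$$

Let $y_1,\dots,y_r$ and $a_1,\dots,a_r$ be the rows and columns of a maximal minor. Suppose for now that $r<\deg R$, and put
$$\omega_0(z)=\prod_{l\le r}\frac{z-y_l}{z-a_l}.$$
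Let $a$ be another zero of $R$. By Cauchy's determinant formula, replacing column $a_l$ by $a$, or adding row $y$ and column $a$, multiplies the modulus of the minor by
$$\frac{|\mathrm{Res}_{a_l}\omega_0|}{|\omega_0(a)||a-a_l|}\qquad\text{or}\qquad\frac{|x(y)\omega_0(y)|}{|\omega_0(a)||y-a|},$$
respectively. These factors are at most $1$ and $T^{-b}v$.

Let $\mathcal V$ be the span of $1$ and the $1/(z-a_l)$, with norm $|F|_1$ equal to the sum of the moduli of the coefficients. Put $\omega=\omega_0/|\omega_0|_1$. Since $\omega_0(y_1)=0$, we have $|\omega_0|_1\lesssim\max_l|\mathrm{Res}_{a_l}\omega_0|$. Also $|\omega(a)|\lesssim1$. Therefore
$$|\omega(a)|\ge T^{-C}\ \text{ at the other zeros of }R,\qquad|x\omega|\lesssim T^{-b}v\ \text{ on }\Theta.\tag{14}$$

**Step 3: a small number of classes.** With $C$ as in (14), let $U$ be the set of $t$ such that $|t|=1+1/H$, $|\omega(t)|\ge T^{-C}$ and $\min_l|t-a_l|\ge1/H$. It contains the other zeros of $R$. It is a union of at most $2r$ arcs, because the second condition is an inequality for a trigonometric polynomial of degree $r$.

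The *type* of $R$ records the $y_l$, the $a_l$, and the number of zeros in each arc. For given $r$ there are at most $T^{Cr}$ types.

For $t\in U$ and $F\in\mathcal V$, put
$$S_tF=\frac{F-F(t)\omega/\omega(t)}{z-t}.$$
Partial fractions show that $S_tF\in\mathcal V$ has no constant term and that $|S_tF|_1\lesssim|F|_1$. Define
$$X_R=\sum_a\int^aS_t\,dt,\qquad\psi_R(z)=\sum_a\int^a\frac{dt}{z-t}.$$
The sums run over the other zeros, and each integral follows an arc of $U$ from its initial point. On $\Theta$, the function $Re^{\psi_R}$ is determined by the type up to a constant factor, and
$$|\psi_RF-X_RF|\lesssim|F|_1|\omega|.\tag{15}$$

In particular, $X_RF$ is the unique member of $\mathcal V$ without constant term that agrees with $\psi_RF$ at the $y_l$. For a fixed type, $X_R$ thus depends linearly on the $r$ numbers $\psi_R(y_l)$. Its operator norm is $\lesssim1$. A volume bound lets us split each type into at most $T^{Cr}$ *classes*, within which the operators $X_R$ differ by at most $1/H$.

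Let $R,\tilde R$ be in one class, and put $X=X_R-X_{\tilde R}$ and $\psi=\psi_R-\psi_{\tilde R}$. Then $\tilde R=\kappa Re^\psi$ on $\Theta$ for a constant $\kappa$. By (15) with $F=1$, we have $|\psi|\le2$ on $\Theta_0=\{y\in\Theta:|\omega(y)|\le T^{-C'}\}$, for a suitable absolute $C'$.

The set $\Theta_0$ contains the $y_l$. For large $b$, by (13) and (14), it also contains the points where $|x|$ or $|\tilde x|$ attains its maximum $1$. Thus $e^{-2}\le|\kappa|\le e^2$ and $e^{-4}\le\tilde v/v\le e^4$. On $\Theta_0$, (15) gives
$$|e^\psi F-e^XF|=\Big|\int_0^1e^{(1-s)\psi}(\psi-X)e^{sX}F\,ds\Big|\lesssim|F|_1|\omega|.$$
Off $\Theta_0$, both $|x|$ and $|\tilde x|$ are $\lesssim T^{-b}v$. Hence $\|\tilde RF-\kappa Re^XF\|_*\lesssim T^{-b}v|F|_1$. Taking $F=1/(z-a_l)$ yields
$$\max_l|Z(\tilde R/(z-a_l))|\lesssim\max_l|Z(R/(z-a_l))|+T^{-b}v.\tag{16}$$

If $r=\deg R$, the $a_l$ determine $R$ up to a unimodular factor. We let these multiples form a separate class, and (16) is trivial.

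**Step 4: the union bound.** Fix a representative $\tilde R$ of each class. The vector $(Z(\tilde R/(z-a_l)))_{l\le r}$ has the law of $M\xi$, with $\xi$ real standard normal and $M$ a complex matrix. Since $\sum_l|\tilde w(y_l)S(y_l)|^2\lesssim\|S\|^2$, we have $\det MM^*\ge T^{-Cr}\tilde v^{2r}$. As $2\,\mathrm{Re}(M^*M)\ge M^*M$,
$$\mathbf P\{|M\xi|^2\le rt^2\}\le e^r\,\mathbf Ee^{-|M\xi|^2/t^2}\le e^r\det(I+M^*M/t^2)^{-1/2}\le(T^Ct/\tilde v)^r.$$
Take $t=T^{-b/2}\tilde v$. The sum over all classes is at most $\sum_{r\ge1}T^{(C-b/2)r}\le T^{-2}$ for large $b$. Outside these events, (16) gives $\max_l|Z(R/(z-a_l))|\ge T^{-b}v$ for every $R$. With (13), this proves (12). □

From now on assume (1) and $f\not\equiv0$. The zero process causes no difficulty, because our prediction will be a linear combination of the observations. Constants are absolute unless stated otherwise, and $n$ exceeds a threshold that depends on $f$.

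Put $\phi(T)=(\ln T)^2(\ln\ln T)^4$. For large $D$, the partial Fourier sum $f_D$ satisfies
$$\sup|f-f_D|\le e^{-\phi(D)/2}.\tag{17}$$
Let $T_0$ be the first power of two above $n^{20}$. Call a dyadic arc $I$ of measure $1/T\le1/T_0$ *regular* if $\sup_If\ge e^{-V(T)}$, where $V(T)=\phi(T)/20$.

**Lemma 4.** *If $I$ is regular, $|I|=1/T$ and $\deg S\le2n$, then*
$$\sup_I|S|^2f\le T^2\int_I|S|^2f.$$

*Proof.* Use the variable $t=\tan((\theta-\theta_I)/2)$, where $\theta_I$ is the center of $I$. Put $V=V(T)$ and $D=\lfloor\sqrt T\rfloor$. The function $f_D$ is analytic on $|t|\le1/D$ and bounded there by $C\sum|r(j)|$. Its Taylor polynomial of degree $k=\lceil6V/\ln T\rceil$ thus has error at most $T^{-k/3}\le e^{-2V}$ on $I$. With (17), we obtain a polynomial $Q$ of degree at most $k$ such that $f\le Q\le f+4e^{-2V}$ on $I$.

Since $\sup_IQ\ge e^{-V}$, Remez's inequality shows that $B=\{Q\le8e^{-2V}\}$ has relative measure at most $T^{-1/7}$ in $I$. Off $B$ we have $f\ge Q/2$.

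Up to a factor between $1$ and $2$, $|S|^2Q$ is a polynomial in $t$ of degree $N\le4n+k\le5T^{1/20}$. By Nikolskii's inequality, $B$ carries at most half of its integral, and its supremum is at most $CN^2T\int_{I\setminus B}|S|^2Q$. □

We now define the test. Put
$$\ell=\ln n,\quad\lambda=\ln\ln n,\quad\eta=\frac1{\ell\lambda^2},\quad j_0=\lceil2\lambda\rceil+1,\quad\gamma_j=1-j\eta,\quad\varepsilon=j_0\eta,\quad s=\Big\lceil\frac{3n}{\ell^2}\Big\rceil.$$
Let $K$ be the largest power of two not above $n/\ell^3$. Take $\Psi$ from Lemma 1, so that $\deg\Psi\le2n/\ell^2$. For $S=\sum s_jz^j$, write $Y(S)=\sum s_jY_{j+1}=\int S\,dZ$, where $Z$ is the associated random spectral measure. By (3), with probability at least $1-n^{-3}$,
$$|Y(S)|\le n^2\|S\|_f\qquad\text{whenever }\deg S<n.\tag{18}$$

A *candidate* consists of an $n$-th root of unity $\zeta$, a positive integer $L$, and a polynomial $R=c\prod_{i=1}^d\frac{z-a_i}2$. We require $0<c\le e^n$, $\ell\le d\le n$ and $Ld\le n+\deg\Psi$. The $a_i$ lie on the circle and are ordered by argument. Put $h=\ln d$, $J=\lceil C_0h\rceil$, $m=4Jj_0$, and
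$$S^\sharp(z)=\Psi(z/\zeta)S(z^L),\qquad R_\gamma=c^\gamma\prod_{i:\lfloor\gamma i\rfloor>\lfloor\gamma(i-1)\rfloor}\frac{z-a_i}2.$$
The polynomial $R_\gamma$ imitates $|R|^\gamma$, as in the approximation of subharmonic functions [15]. The candidate *passes* if
$$|Y(S^\sharp)|<1\qquad\text{for all }S\in\mathcal D_m(R_{\gamma_j}),\ 1\le j\le j_0.$$
These $S^\sharp$ have degree at most $(1-\eta)n+2\deg\Psi<n-s$, so the test uses only $Y_1^{n-s}$.

**Lemma 5.** *There is a constant $C_1$ such that, with probability at least $1-n^{-2}$, every candidate has the following properties.*

*(i) If it passes, then $\|S^\sharp\|_f\le e^{C_1\ell h^2}$ for all $S\in\mathcal D_2(R_{1-\varepsilon})$.*

*(ii) If $\|R^\sharp\|_f\le e^{-C_1\ell h^2}$, then it passes.*

*Proof.* Let $N_z(t)=\#\{i:|z-a_i|<2t\}$, and for $\mu\ge0$ put
$$\Phi_\mu(z)=c\exp\Big\{-\int_0^1(N_z(t)-\mu)_+\frac{dt}t\Big\}.$$
For integer $\mu$ this is $\max_{S\in\mathcal D_\mu(R)}|S(z)|$. The counting function of $R_\gamma$ differs from $\gamma N_z$ by at most $2$. So for $k\ge2$,
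$$\Phi_{(k-2)/\gamma}^\gamma\le\max_{S\in\mathcal D_k(R_\gamma)}|S|\le\Phi_{(k+2)/\gamma}^\gamma.\tag{19}$$

(i) Let $\Omega_T$ be the union of the regular arcs of measure $1/T$. By Lemma 4, Lemma 3 applies to the functional $S\mapsto\int_{\Omega_T}S^\sharp dZ$. Here $w^2$ is the density of the image of $|\Psi(z/\zeta)|^2f1_{\Omega_T}$ under $z\mapsto z^L$. Apply also (3), with $t=T$, to the integral over $\Omega_T^c$. Outside probability $n^{-3}$, both conclusions hold for all $\zeta,L,d$ and all powers of two $T\ge T_0$.

Put $\mu_j=3J(j_0+1-j)$ and $X_j=\|(\Phi_{\mu_j}^{\gamma_j})^\sharp\|_f$. Let $j\ge2$ and $k=\lceil\gamma_j\mu_j\rceil+2$. Then $k+J\le m$, and by (19) the members of $\mathcal D_{k+J}(R_{\gamma_j})$ are bounded by $\Phi_{\mu_{j-1}}^{\gamma_j}$. Since $f\le e^{-V(T)}$ off $\Omega_T$, Hölder's inequality gives, for each such member $S$,
$$\|S^\sharp1_{\Omega_T^c}\|_f\le(1+X_{j-1})e^{-\eta V(T)/2}.$$
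As $\eta V(T)\ge\lambda^2\ln^2T/(20\ell)$, the right side is at most $1/T$ for some power of two $T\ge T_0$ with
$$\ln T\le C\Big(\ell+\sqrt{\ell\ln(1+X_{j-1})}\Big).$$

For this $T$ and a passing candidate, the integrals of all these $S^\sharp$ over $\Omega_T$ have modulus at most $2$. By Lemma 3, $\|S^\sharp\|_f\le3T^J$ for $S\in\mathcal D_k(R_{\gamma_j})$. By (19), $X_j\le3(d+1)^mT^J$.

Consequently $y_j=\max\{1,\ln(1+X_j)/(\ell h^2)\}$ satisfies $y_j\le C\sqrt{y_{j-1}}$. Since $y_1\le2n$ and $j_0-1\ge2\lambda$, we get $y_{j_0}\le C$. One more use of (19) proves (i).

(ii) Suppose first that $\|R^\sharp\|_f\le1$, and let $S\in\mathcal D_m(R_\gamma)$ with $1/2\le\gamma\le1-\eta$. Put $\mu=2m+4\le Ch\lambda$.

The maximal regular arcs are disjoint and cover $\{f>0\}$. Let $I$ be one of them, with $|I|=1/T$. Outside a set of measure at most $dT^{-3}$, (19) gives $|S(z^L)|\le T^{3\mu}|R(z^L)|^\gamma$. By Lemma 4, the exceptional set carries at most half of $\int_I|S^\sharp|^2f$. If $T>T_0$, maximality gives $f\le e^{-V(T/2)}$ on $I$.

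Group the arcs by size and apply Hölder's inequality. This yields
$$\|S^\sharp\|_f^2\le2(1+r(0))T_0^{6\mu}+2\sum_{T>T_0}T^{6\mu}e^{-\eta V(T/2)}\le e^{C\mu\ell+C\mu^2\ell/\lambda^2}\le e^{C\ell h^2}.$$
Multiplying $R$ by $t>0$ multiplies $S$ by $t^\gamma$. So (ii) follows from (18) when $C_1$ is large. □

Let $\mathcal S$ consist of the monomials $1,\dots,z^{n-1}$ and the polynomials $e^{-C_1\ell h^2}S^\sharp$, $S\in\mathcal D_2(R_{1-\varepsilon})$, from all passing candidates with rational $c$ and rational $\arg a_i$. Passing is an open condition, so the polynomials from the other passing candidates lie in the closure of $\mathcal S$.

In a fixed enumeration, take the first tuple $S_1,\dots,S_n\in\mathcal S$ whose coefficient determinant has at least half the supremal modulus. This is a barycentric spanner in the sense of [1]. Put
$$q(\theta)=n^{-20}\sum_{i=1}^n\big(|S_i(e^{i\theta})|^2+|S_i(e^{-i\theta})|^2\big).$$
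If the supremum is infinite, put $q=1$. Thus $q$ is a measurable function of $Y_1^{n-s}$.

On the event of Lemma 5 the supremum is finite. By Cramer's rule, every member of $\mathcal S$ is then a combination of the $S_i$ with coefficients of modulus at most $2$. Hence
$$\int qf\le n^{-17},\qquad q\ge n^{-22}|S|^2\quad\text{for all }S\in\overline{\mathcal S}.\tag{20}$$

Call a polynomial $P$ *admissible* if $\deg P<n$, $\|P\|_f\le1$ and $\Lambda(P):=\int\ln(1+|P|^2)\le31\ell$. The next lemma shows that $q$ nearly dominates $|P|^2$ for all admissible $P$.

**Lemma 6.** *For admissible $P$, put $u=\ln^+|P|$ and $M(\theta)=\max_t\{u(t)-K|t-\theta|/40\}$. Then*
$$\sup u\le n^{0.55},\qquad\int M\le C\ell^4(1+\Lambda(P)).$$
*On the event of Lemma 5, everywhere on the circle,*
$$\ln q\ge2(1-\varepsilon)u-C\ell\ln^2(M+\ell).\tag{21}$$

*Proof.* We may assume that $P$ has no zero in the open disc. Then $|P(z)|\le e^{ny}|P(e^{-y}z)|$ on the circle. For $0<y\le1$, the Poisson inequality gives
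$$u(t)\le ny+C\int\frac{u(\cdot)}{y+|\cdot-t|}.$$
The choice $y=n^{-1/2}$ proves the first bound. If $M(\theta)>2$, let $t$ attain the maximum and take $y=u(t)/(2n)$. Then $|t-\theta|\le C\ell^3y$, so
$$M(\theta)\le u(t)\le C\ell^3\int\frac{u(\cdot)}{1/n+|\cdot-\theta|}.$$
Integration proves the second bound.

For (21), fix $z_0=e^{i\theta_0}$ and write $M=M(\theta_0)$. Since $q\ge n^{-22}$, we may assume $|P(z_0)|\ge1$. Let $\zeta$ be the $n$-th root of unity nearest to $z_0$. Bernstein's inequality gives $|\Psi(z_0/\zeta)|\ge1/2$. The polynomial $P_1(z)=P(z)\Psi(z/\zeta)$ satisfies
$$|P_1(e^{i\theta})|\le3e^{M-K|\theta-\theta_0|/40}.$$
Put $L=\lfloor K/(40(M+\ell))\rfloor$, and define $R_1$ by
$$R_1(z^L)=\sum_{\omega^L=1}P_1(\omega z).$$
Its degree is at most $d=\lfloor(n+\deg\Psi)/L\rfloor\asymp\ell^3(M+\ell)$.

For $|\theta-\theta_0|\ge\pi/L$ we have $|P_1|\le3n^{-3}$ and $|\Psi(z/\zeta)|\le3e^{-6(M+\ell)}$. It follows that
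$$\sup|R_1|\le4e^M,\qquad|R_1^\sharp|\le|P|+1,\qquad|R_1(z_0^L)|\ge|P(z_0)|/4.$$

Let $R_2$ have the same modulus as $R_1$ on the circle and no zero in the open disc. Put $R_2^*(z)=z^d\overline{R_2(1/\bar z)}$ and $R=(R_2+\kappa R_2^*)/2$, where $|\kappa|=1$ makes the two terms equal at $z_0^L$. Since $R_2^*/R_2$ is a finite Blaschke product, $R$ has no zero in the open disc. By its symmetry it has exactly $d$ zeros, all on the circle. Also $|R|\le|R_1|$ there, with equality at $z_0^L$.

Up to a unimodular factor, $e^{-2C_1\ell h^2}R$ forms a candidate with $\zeta$ and $L$, because $2^d\cdot4e^M\le e^n$. It passes by Lemma 5(ii). By (19) with $k=2$, some $S\in\overline{\mathcal S}$ has $|S(z_0)|\ge e^{-C\ell h^2}|P(z_0)|^{1-\varepsilon}$. Now use (20) and $h\le C\ln(M+\ell)$. □

## 5 Fast decay: a strongly consistent predictor

We combine $q$ with a short regularized autoregression, of the kind used in [9]. Put
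$$\tau=e^{-\ell^2\lambda^3},\qquad k=\lfloor n^{1/10}\rfloor,\qquad N=\lfloor n/2\rfloor.$$
Among filters $B=\sum b_jz^j$ of degree at most $k$, let $\hat B$ minimize
$$\hat Q(B)=\frac1N\sum_{t=k+1}^{k+N}(BY)_t^2+\tau\sum_jb_j^2,$$
and put $p_0=|\hat B|^2/\hat Q(\hat B)$.

Let $F$ be the closed $n^{-1/4}$-neighborhood of $\{q\ge1/\tau\}$. Let $\chi$ be the cutoff of Lemma 1 for $F$, $K$ and $t=n^{-1/4}$. Its error is at most $\exp(-n^{0.7})$. Put
$$p=p_0(\chi+n^{-18})+q.$$
This is a positive, even trigonometric polynomial of degree less than $n$. Let $A$ be the filter without zeros in the closed disc such that $|A|^2=p/G(p)$. It depends only on $Y_1^{n-s}$. The predictor is
$$g_n(Y_1^{n-1})=-\sum_{j=1}^{n-1}a_jY_{n-j}.$$
For the finitely many $n$ at which the construction is undefined, put $g_n=0$.

**Proposition 2.** *This predictor satisfies part (b) of the Theorem.*

*Proof.* All exceptional events below have probability $O(n^{-2})$. We work on the event of Lemma 5 and on (18).

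**Step 1: the short filter.** Put $v=f+\tau$ and $D=\lfloor n^{1/30}\rfloor$. By (17), $|f-f_D|\le\tau^{10}$. So $v$ differs from the trigonometric polynomial $f_D+\tau$ by a factor $1+O(\tau^9)$. In particular, $\sup|B|^2v\le Ck\|B\|_v^2$ for $\deg B\le k$.

The quadratic form $\hat Q$ has mean $\|\cdot\|_v^2$. In an orthonormal basis for this norm, the formulas of Isserlis and Parseval bound the variance of each entry by $Ck/n$. By the equivalence of moments for Gaussian polynomials of degree two [11], all entries are within $n^{-0.4}$ of their means, outside probability $O(n^{-2})$. Then
$$|\hat Q(B)-\|B\|_v^2|\le n^{-1/4}\|B\|_v^2\qquad\text{for all }B.$$

Put $x=p_0v$. We obtain $\int x\le1+2n^{-1/4}$. Jensen's inequality and Lemma 2 give $\int\ln x\ge-n^{-1/40}$. Since $|\ln x|\le C(y+\sqrt y)$ for $y=x-1-\ln x$, it follows, using (20), that
$$\int|\ln x|\le n^{-1/100},\qquad\int pf\le1+3n^{-1/4}.\tag{22}$$

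**Step 2: a comparison inequality.** Let $E_0=\{f\le n\tau\}$. We claim that for every admissible $P\not\equiv0$, with $w=|P|^2$,
$$\int\ln\frac wp\le20\ell|E_0|+\frac{C(1+\Lambda(P))}{\ell\lambda}.\tag{23}$$

Let $E$ be the union of $E_0$ and the $3n^{-1/4}$-neighborhood of $\{q\ge1/\tau\}$. If $f\ge\tau$ on an arc of length $1/n$, Nikolskii's inequality and (20) give $q<1/\tau$ there. So $\{q\ge1/\tau\}$ lies within distance $1/n$ of $\{f_D<2\tau\}$. The latter set is a union of at most $D$ arcs contained in $E_0$. Hence $|E\setminus E_0|\le n^{-1/5}$.

We split the integral in (23) into three parts.

- Off $E$, we have $\ln(w/p)\le wf-1+|\ln x|+3/n$. The integral is at most $|E|+2n^{-1/100}$.
- On $E\cap\{w\le1/\tau\}$, use $p\ge n^{-18}x/v$. Then $\ln(w/p)-|\ln x|$ is at most $19\ell+1$ on $E_0$, and at most $2\ell^2\lambda^3$ on $E\setminus E_0$.
- The set $E\cap\{w>1/\tau\}$ has measure at most $\Lambda(P)/(\ell^2\lambda^3)$. On it, (21) gives
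$$\ln(w/p)\le\varepsilon\ln w+C\ell\ln^2(M+\ell)\le\varepsilon\ln w+C\ell\lambda^2+C\ell^{-9}M.$$
Since $\varepsilon\le C/(\ell\lambda)$, Lemma 6 bounds the integral by $C(1+\Lambda(P))/(\ell\lambda)$.

These bounds prove (23). Now let $A^*$ be the optimal filter of degree at most $n-1$, and put $\sigma^2=\|A^*\|_f^2>0$. Then
$$g_n-\hat Y_n=((A^*-A)Y)_n.$$

**Step 3: the case $\sigma^2<n^{-30}$.** By continuity, there is $t\in[0,1]$ such that
$$w=\frac{1+t|A^*|^2/\sigma^2}{1+r(0)}$$
has $\int\ln w=29\ell$. Its Fejér–Riesz factor is admissible. By (23), $G(p)\ge n^8$. So $\|A-A^*\|_f^2\le\|A\|_f^2\le2n^{-8}$, and (18) gives $|g_n-\hat Y_n|\le2n^{-2}$.

**Step 4: the excess risk when $\sigma^2\ge n^{-30}$.** Put $\Lambda=\ln((1+r(0))/\sigma^2)\le31\ell$. By (2), every $P$ with $\deg P<n$ and $\|P\|_f\le1$ has $\Lambda(P)\le\Lambda$, and so is admissible.

Apply this to $|P|^2=p_0/2$. On $E_0$ we have $\ln(p_0/2)\ge\ell^2\lambda^3/2-|\ln x|$, so
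$$|E_0|\le\frac{2(1+\Lambda)}{\ell^2\lambda^3}.$$
Now (23) with $P=A^*/\sigma$ gives
$$1/G(p)\le\sigma^2\exp\{C(1+\Lambda)/(\ell\lambda)\}\le2r(0).$$
Since $\sigma^2(1+\Lambda)\le1+r(0)$, (22) yields
$$\|A-A^*\|_f^2\le\frac{C(1+r(0))}{\ell\lambda}.\tag{24}$$

**Step 5: dependence of the filter on the data.** We remain in the case $\sigma^2\ge n^{-30}$. Let $B$ be divisible by $z^s$, with $\deg B<n$ and $\|B\|_f\le1$. We show that
$$\Big|\int B\bar Af\Big|\le n^{-8}.\tag{25}$$

The function $B/A$ is analytic on the closed disc and vanishes to order at least $s$ at the origin. The trigonometric polynomial $p_0\chi f_D$ has degree less than $s$. Therefore $\int(B/A)p_0\chi f_D=0$. Put $p_1=p-p_0\chi$. Since $\bar A=p/(G(p)A)$, the Cauchy–Schwarz inequality gives
$$\Big|\int B\bar Af\Big|\le G(p)^{-1/2}\Big[\Big(\int p_1f\Big)^{1/2}+\tau^{10}\sup|B|\sqrt{p_0\chi}\Big].$$
Here $\int p_1f\le2n^{-17}$ and $\sup p_0\le(2k+1)\int p_0\le n/\tau$. It remains to check that $|B|\sqrt\chi\le1/\tau$.

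Apply Lemma 6 to $B$. On $F$, the claim follows from $u\le n^{0.55}$ and $\chi\le\exp(-n^{0.7})$. If $\theta\notin F$, then $q<1/\tau$ within distance $n^{-1/4}$ of $\theta$, so (21) gives $u\le C\ell^3$ there. As $Kn^{-1/4}/40>n^{0.55}$, it follows that $M(\theta)\le C\ell^3$. A second use of (21) gives $u(\theta)\le\ln(1/\tau)$. This proves (25).

Finally, condition on $Y_1^{n-s}$. This fixes $A$, and determines whether (24), (25) and the restriction of (18) to degrees below $n-s$ hold. Suppose they do. The conditional law of $g_n-\hat Y_n$ is Gaussian, with variance bounded by (24). The variable $(A^*Y)_n$ is orthogonal to $Y_1^{n-s}$. So (25) and (18) bound the modulus of the conditional mean by $n^{-6}$.

Combining the two cases, there is a constant $C'$, depending on $r(0)$, such that
$$\mathbf P\{|g_n-\hat Y_n|>C'\lambda^{-1/2}\}=O(n^{-2}).$$
The Borel–Cantelli lemma completes the proof. □

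*Remark.* The Theorem leaves open the decay exponents between $\ln^2j$ and $(\ln j)^2(\ln\ln j)^4$, including the critical case $a=2$. The predictor involves an exhaustive search, and no claim is made about efficient computation.
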